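# On the Price of Dependent Noise when Identifying Good Options with Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\varepsilon$-optimal option out of $K$, with error probability $\delta$, using probes that each measure a known subset of the options. Rewards are bounded and rounds are independent, but the errors within a round may be dependent. For disjoint probes and constant $\delta$, such dependence does not raise the order of the worst-case cost. We show that for overlapping probes it can.

When each probe may couple its errors in its own way, we construct probe sets with covering number $\mathcal C$ whose complexity under $k$-wise independent noise is $\Theta(\mathcal C\varepsilon^{-2}\log\frac{K}{k\delta})$. This holds for every $1\le k\le K$, provided that $\varepsilon$ is a small constant and $\delta\le1/\log K$. Thus the upper bound and the lower bound of Wu, György and Szepesvári (2015) are both attained on one probe set, by noise with the same marginals.

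When all probes read from a single joint distribution, a second construction shows that limited independence can still cost a factor of order $\log\log K/\log\log\log K$ at constant $\varepsilon$ and $\delta$. Finally, at $\delta=1/4$, dependence never costs more than a factor $O(\log K)$, so the first construction is extremal up to a factor $O(\log\log K)$.

## 1. Introduction

Suppose that a city wants to find its most damaged road segment by sending a truck along one route each day. Every trip produces a noisy reading for every segment on the route. Wu et al. (2015) introduced this problem, calling the segments *options* or *arms* and the routes *probes*. In their model all readings are independent. Yet the readings of one trip share a driver, a sensor and the weather. Can such dependence make the search harder, even though it changes the distribution of no individual reading?

Wu et al. (2015, Theorems 14 and 3) placed the number of probes needed to find an $\varepsilon$-optimal arm between

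$$\Omega\Big(\frac{\mathcal C}{\varepsilon^2}\log\frac1\delta\Big)\qquad\text{and}\qquad O\Big(\frac{\mathcal C'}{\varepsilon^2}\log\frac d\delta\Big).\tag{1}$$

Here $\mathcal C$ is the fractional covering number of the probe set, $\mathcal C'$ is the size of an integral cover, and $d$ bounds the size of a probe. They asked what belongs inside the logarithm.

Their upper bounds use only concentration for single arms and independence between rounds, so they survive dependence within a round. One may hope that any improvement of these bounds can be made equally robust. We show that this is impossible.

The classical cases give no sign of this. In the bandit case (Even-Dar et al., 2002; Mannor & Tsitsiklis, 2004), dependence cannot be observed. For disjoint probes, including full information, Chen et al. (2024) determine the complexity at constant confidence. Their lower bound uses independent rewards and their upper bound rests on a regret guarantee for arbitrary reward sequences, so dependence costs at most a constant. Russo et al. (2025) treat feedback graphs, with optimality as $\delta\to0$. When any subset may be queried and each observation is paid for, Saad et al. (2023) show that correlation can help.

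Dependence is known to hurt in problems whose objective involves the joint distribution. Examples are stochastic optimization (Agrawal et al., 2012) and best-of-$K$ bandits (Simchowitz et al., 2016). Closest in spirit to our work, Dughmi et al. (2024) use pairwise independent sets of algebraic origin to defeat selection under matroid constraints. In our problem, the correct answer depends on the marginal means alone.

We prove three results.

- In Section 3 we construct a probe set on which, for constant $\varepsilon$ and $\delta\le1/\log K$, the quantity inside the logarithm is $K/(k\delta)$, where $k$ is the order of independence. This covers the whole range in (1). The joint law of the readings is allowed to depend on the probe.
- In Section 4 we obtain a smaller, but still unbounded, separation when there is a single joint law.
- In Section 5 we bound the price of dependence for every probe set, at constant confidence.

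Proofs are given in the appendix.

## 2. Preliminaries

This section fixes the model and describes the two ingredients shared by our constructions.

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$, and $u(T)=\sum_{i\in T}u_i$ for a vector $u$ and a set $T$. Logarithms are natural and hidden constants are universal. A *random $q$-subset* contains each element independently with probability $q$.

Throughout, $K\ge2$, $0<\varepsilon\le1/10$ and $0<\delta\le1/4$. We let $\gamma$ be the power of two in $(2\varepsilon,4\varepsilon]$, so that $\gamma\le1/4$.

### 2.2. Problem Formulation

A probe set $\mathcal P$ is a family of subsets that covers $[K]$. Its fractional covering number $\mathcal C$ is the least total weight on probes that gives every arm weight at least one.

An *environment* assigns to each arm $i$ a distribution $D_i$ on $[0,1]$ with mean $\mu_i$. It assigns to each probe $p$ a distribution $D^p$ on $[0,1]^p$ with marginals $(D_i)_{i\in p}$. In each round the algorithm chooses a probe $p$ and observes a fresh draw from $D^p$. We consider two kinds of classes.

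(i) *Probe-specific dependence.* In the class $\mathcal D_k$, every $D^p$ is $k$-wise independent. Thus $\mathcal D_1$ allows arbitrary dependence, and $\mathcal D_K$ is the model of Wu et al. (2015) with bounded rewards.

(ii) *A single joint distribution.* In the class $\mathcal D_k^{\rm joint}\subset\mathcal D_k$, all the $D^p$ are projections of one $k$-wise independent distribution on $[0,1]^K$. This keeps the original protocol, in which the rewards are drawn before the probe is chosen.

An arm $i$ is *$\varepsilon$-optimal* if $\mu_i\ge\max_j\mu_j-\varepsilon$. The *probe complexity* $N_k(\varepsilon,\delta)$ is the least $N$ for which some randomized algorithm has the following guarantee: in every environment of $\mathcal D_k$, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal arm within $N$ rounds. We define $N_k^{\rm joint}$ in the same way.

By truncating or padding, we may assume that an algorithm uses exactly $N$ rounds. Clearly $N_K\le N_k^{\rm joint}\le N_k\le N_1$. We do not restrict computation.

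### 2.3. Grouped Probe Sets and Polynomial Noise

A *grouped* probe set consists of $n$ disjoint probes of size $d=K/n$, called *groups*, and a family $\mathcal S$ of *sparse probes*, each with fewer than $d$ arms. Its fractional and integral covering numbers both equal $n$.

Let $F$ be a finite field of characteristic two, with trace $\operatorname{Tr}:F\to\{0,1\}$. Let $f$ be a uniformly random polynomial over $F$ of total degree at most $k$, in any fixed number of variables. By interpolation, the signs $(-1)^{\operatorname{Tr}f(x)}$ are uniform and $(k+1)$-wise independent (cf. Joffe, 1974).

Given a distribution $Q$ on $\{\pm1\}^d$ and an integer $m\ge1$, a *table* consists of $m$ independent draws from $Q$ for each group. It gives each arm $i$ the signs $\xi_{1,i},\dots,\xi_{m,i}$. We define

$$W_i=\prod_{\tau=1}^m(1+\gamma\xi_{\tau,i}),\qquad B=100(1+\gamma^2)^m,\qquad \overline W_i=W_i\,\mathbb I\{W_i\le B\}.\tag{2}$$

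In our lower bounds, $W_i$ is the likelihood ratio for the hypothesis that arm $i$ is the best.

## 3. Probe-Specific Dependence

After a few passes over the groups, some poor arms still look good. Under independent noise they lie in a sparse random subset. Under polynomial noise they are determined by few random bits, so they form one of a short list of sets. Our sparse probes include almost all sparse sets, but capture only a small part of each listed set.

### 3.1. A Probe Set Built from Randomness Tests

Let $n$ be large, and set

$$d=2^n,\qquad K=nd,\qquad q=n^{-4},\qquad h=n^5.$$

Identify each group with the field of order $d$. Let $Q_k$ be the law of the signs of a random univariate polynomial of degree at most $k$.

A *test* is a pair $(u,r)$, where $u\in[0,1]^K$ and $r$ is a positive integer. A set $T$ *passes* the test if

$$u(T)\le2q\,u([K])+r.$$

Call a pair $(k,\gamma)$, with $k\in[K]$ and $\gamma\in\{1/4,1/8,\dots\}$, *relevant* if $\rho:=\gamma^2K/k\ge n^{20}$. We use the following tests.

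1. The all-ones vector, with $r=n^2$.
2. For each relevant pair, set $m=\lfloor(\log\rho)/(2\gamma^2)\rfloor$. For each possible table from $Q_k$, take $u=\overline W/B$ and $r=3n^2mk$.

A set is *thin* if it passes all these tests. The sparse probes are the nonempty sets that become thin after removing at most $h$ arms. By the first test, each has at most $3qK<d$ arms. The resulting probe set depends only on $n$.

### 3.2. Screening with Probes

The upper bounds for both constructions use the following procedure. Its first output handles environments with few good arms, and its second handles those with many.

**Algorithm 1** Screen

> **Inputs:** a union $A$ of groups; a nonempty family $\mathcal T\subset2^A$ closed under taking subsets; numbers $t,q,h$.
>
> 1. Use each group in $A$ exactly $t$ times, and sort $A$ by decreasing empirical mean $\hat\mu_i$.
> 2. Let $A_1$ be the longest initial segment that belongs to $\mathcal T$ after removing at most $h$ arms.
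> 3. Draw a random $q$-subset $R$ of $A$. Let $A_2=R$ if $R\in\mathcal T$, and $A_2=\varnothing$ otherwise.
> 4. Return $A_1$ and $A_2$.

When $\mathcal T$ is the family of thin sets, each nonempty output is itself a probe. A union bound over the remaining arms is then cheap.

**Theorem 1.** *For all sufficiently large $n$, the probe set of Section 3.1 has $\mathcal C=n$. For all $k\in[K]$, $\varepsilon\le1/10$ and $\delta\le1/4$,*

$$\Omega\Big(\frac{\mathcal C}{\varepsilon^2}\log\frac{n+\varepsilon^2K/k}{\delta}\Big)\le N_k(\varepsilon,\delta)\le O\Big(\frac{\mathcal C}{\varepsilon^2}\log\frac{n+K/k}{\delta}\Big).\tag{3}$$

*In particular, if $\varepsilon\ge(\log K)^{-1/2}$ and $\delta\le1/\log K$, then for every $k\in[K]$,*

$$N_k(\varepsilon,\delta)=\Theta\Big(\frac{\mathcal C}{\varepsilon^2}\log\frac{K}{k\delta}\Big).\tag{4}$$

Let us compare (4) with (1). For $k=K$, the lower bound in (1) is attained. For any $k\le K^{0.99}$, the upper bound in (1) is attained. So the term $\log d$ can be removed on this probe set, but only by an algorithm that relies on independence of order $K^{1-o(1)}$. At $\delta=1/\log K$ the two complexities differ by a factor $\Theta(\log K/\log\log K)$. By (3), the same is true at $\delta=1/4$.

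The lower bounds use Bernoulli arms, one with mean $(1+\gamma)/2$ and all others with mean $1/2$. They therefore also apply to exact best-arm identification with a known gap. For constant $\varepsilon$ and $k\le K^{0.99}$, they match the guarantee of the successive elimination algorithm of Wu et al. (2015, Theorem 1), run with an exact covering oracle.

## 4. A Single Joint Distribution

In Section 3, the groups have polynomial noise while the sparse probes have independent noise. These cannot be projections of one distribution, because many values of a low-degree polynomial reveal the polynomial. We now mask the polynomial with additional signs, so that no sparse probe learns anything about it.

Let $s$ be a large power of two and let $F$ be the field of order $s$. Set $M=s^s$ and $n=\lfloor M/\log s\rfloor$. Each of the $n$ groups is a copy of $F\times F^s$, so $d=sM$ and $s\le\log K\le3s\log s$. A *line* in a group is a set

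$$\{(\alpha,\,a+\alpha b):\alpha\in F\},\qquad a,b\in F^s.$$

A sparse probe consists of one line from each group, and has $ns<d$ arms.

**Theorem 2.** *For all sufficiently large $s$, this probe set has the following property. If $(\log K)^{-1/4}\le\varepsilon\le1/10$ and $1\le k\le(\log K)^{1/8}$, then*

$$N_k^{\rm joint}(\varepsilon,\tfrac14)=\Theta\Big(\frac{\mathcal C}{\varepsilon^2}\log\log K\Big),\qquad N_K(\varepsilon,\tfrac14)=\Theta\Big(\frac{\mathcal C}{\varepsilon^2}\log\log\log K\Big).$$

A random subset of a group contains so many whole lines that it can be covered cheaply. Our dependent noise is independent along each line, but only $s^{k+1}$ different patterns occur on the lines of a group in any one round. Consequently, no line is unusually rich in promising arms.

## 5. The Largest Possible Price

Both constructions have very many probes. The next result shows that a large separation requires this.

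**Theorem 3.** *For every probe set $\mathcal P$ and every $\varepsilon\le1/10$,*

$$N_1(\varepsilon,\tfrac14)\le O\big(\log\log(16K|\mathcal P|)\big)\cdot N_K(\varepsilon,\tfrac14).$$

Since $|\mathcal P|\le2^K$, the factor is always $O(\log K)$. Hence the separation in Theorem 1 is the largest possible up to a factor $O(\log\log K)$. With polynomially many probes, the factor is $O(\log\log K)$.

## 6. Conclusions

For overlapping probes, the order of independence of the noise affects the order of the probe complexity. On one probe set, it decides where the complexity lies between the two bounds of Wu et al. (2015).

Two gaps remain. With probe-specific dependence, the worst-case price at constant confidence lies between $\log K/\log\log K$ and $\log K$. With a single joint distribution, we have shown that the price is unbounded, but our lower bound is only $\log\log K/\log\log\log K$.

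## A. Proofs

In the lower bounds, a reward is $(1+\xi)/2$ for a sign $\xi$. To *tilt* a distribution of signs at arm $i$ is to multiply it by $1+\gamma\xi_i$. This turns a uniform sign into one with mean $\gamma$. The relative entropy from a uniform sign to a tilted sign is $-\frac12\log(1-\gamma^2)\le\gamma^2$. We write $\hat\imath$ for the returned arm.

### A.1. Auxiliary Lemmas

The first lemma is the Bernoulli version of the lower bound in (1).

**Lemma 4.** *For every probe set, $N_K(\varepsilon,\delta)\ge\mathcal C\log(1/\delta)/(20\gamma^2)$.*

*Proof.* Let $P_0$ correspond to independent uniform signs, and $P_i$ to their tilt at $i$. Under $P_i$, only arm $i$ is $\varepsilon$-optimal. Let $T_i$ count the observations of arm $i$.

All arms but at most one satisfy $P_0(\hat\imath\ne i)\ge1/2$. For these arms, the chain rule and data processing give

$$\gamma^2\mathbb E_0T_i\ge\mathrm{KL}(P_0,P_i)\ge\tfrac12\log\frac1{4\delta(1-\delta)}\ge\tfrac1{10}\log\frac1\delta.$$

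After scaling, the expected numbers of uses of the probes form a fractional cover of these arms. Such a cover costs at least $\max\{1,\mathcal C-1\}\ge\mathcal C/2$. □

**Lemma 5.** *Let $\pi_1,\dots,\pi_J$ be disjoint nonempty sets, each contained in a probe, and let $H=\sum_j\log(1+|\pi_j|)$. In any environment, $O(H/\varepsilon^2)$ rounds suffice to find, with probability at least $0.99$, an arm that is $\varepsilon$-optimal within $\bigcup_j\pi_j$. Each round reads one of the sets.*

*Proof.* Chen et al. (2024, Theorem 1) consider the game in which playing an arm reveals the losses of its cell $\pi_j$. They give an algorithm with expected regret $O(\sqrt{TH})$ on every sequence of $T$ loss vectors with entries in $[0,1]$.

Fix a probe for each cell, draw the rewards in advance, and run this algorithm with loss equal to one minus reward. The arm played in a uniformly random round has expected gap $O(\sqrt{H/T})$. Markov's inequality completes the proof. □

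**Lemma 6.** *Let each of $S_1,\dots,S_J$ be a sum of independent $[0,b]$-valued variables, with $\mathbb ES_j\le a$. The sums may depend on one another. Then $\mathbb E\max_jS_j\le2a+b\log J$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{S_j/b}\le e^{2a/b}$. Jensen's inequality gives $\exp(\mathbb E\max_jS_j/b)\le Je^{2a/b}$. □

**Lemma 7.** *In Algorithm 1, let $U=\{i\in A:\hat\mu_i\ge\mu_i+\varepsilon/4\}$. Each arm belongs to $U$ with probability at most $e^{-t\varepsilon^2/8}$. The probability that $A_1\cup A_2$ contains no arm that is $\varepsilon/2$-optimal within $A$ is at most*

$$e^{-t\varepsilon^2/8}+e^{-qh}+\Pr(U\notin\mathcal T)+\Pr(R\notin\mathcal T).$$

*Proof.* The first claim is Hoeffding's inequality. Let $H$ be the set of arms that are $\varepsilon/2$-optimal within $A$. If $|H|>h$, then $R$ misses $H$ with probability at most $e^{-qh}$, and the bound follows.

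Suppose that $|H|\le h$, and let $i^\star$ be a best arm of $A$. Except with probability $e^{-t\varepsilon^2/8}$, we have $\hat\mu_{i^\star}\ge\mu_{i^\star}-\varepsilon/4$. Then the initial segment ending at $i^\star$ lies in $U\cup H$. If also $U\in\mathcal T$, this segment qualifies in step 2, so $i^\star\in A_1$. □

### A.2. A Lower Bound for Grouped Probe Sets

Fix a grouped probe set and a distribution $Q$ of $d$ uniform, pairwise independent signs. In the *null environment*, a group returns a draw from $Q$, and a sparse probe returns independent uniform signs. *Environment $i$* is obtained by tilting at $i$ every probe that contains $i$.

By pairwise independence, the tilt changes no other marginal. Hence $i$ is the only $\varepsilon$-optimal arm in environment $i$. If $Q$ is $(k+1)$-wise independent, then environment $i$ belongs to $\mathcal D_k$. Indeed, any $k$ signs together with $\xi_i$ are independent before tilting, and the tilt involves only $\xi_i$.

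**Lemma 8.** *Fix $m\ge1$ such that $B\le d/100$ in (2). For a random table from $Q$, let*

$$\omega=\frac1K\,\mathbb E\max_{p\in\mathcal S}\overline W(p).$$

*Suppose that an algorithm uses $N$ rounds and, for every $i$, returns $i$ in environment $i$ with probability at least $3/4$. Then*

$$N\ge\tfrac14\min\Big\{nm,\ \frac1{\gamma^2\omega}\Big\}.$$

The proof alters a distribution after a prescribed number of samples, as in the simulator argument of Simchowitz et al. (2017).

*Proof.* Draw the first $m$ outputs of every group in advance, forming a table. Let $P_0$ and $P_i$ be the joint laws of the table and the run in the null environment and in environment $i$. We introduce two intermediate laws.

- Under $P_i'$, only the table is tilted at $i$. Thus $dP'_i/dP_0=W_i$.
- Under $P_i''$, the table is tilted at $i$, and the sparse probes are tilted at $i$ if $W_i\le B$. Group outputs beyond the table are not tilted.

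Call a group *overused* if it is used more than $m$ times. Let $E_i$ be the event that $W_i>B$, or $\hat\imath=i$, or the group of $i$ is overused. The densities of $P_i$ and $P_i''$ agree outside $E_i$, so

$$P_i''(E_i)=P_i(E_i)\ge3/4.\tag{5}$$

We first compare $P_i'$ with $P_i''$. Let $T_i$ count the uses of sparse probes containing $i$. By the chain rule,

$$\mathrm{KL}(P_i',P_i'')\le\gamma^2\,\mathbb E_i'\big[\mathbb I\{W_i\le B\}T_i\big]=\gamma^2\,\mathbb E_0\big[\overline W_iT_i\big].$$

Moreover, $\sum_i\overline W_iT_i\le N\max_{p\in\mathcal S}\overline W(p)$. Pinsker's and Jensen's inequalities therefore give

$$\frac1K\sum_i\big(P_i''(E_i)-P_i'(E_i)\big)\le\sqrt{\gamma^2N\omega/2}.\tag{6}$$

Next we bound the average over $i$ of $P_i'(E_i)=\mathbb E_0[W_i\,\mathbb I\{E_i\}]$. Put $V=\mathbb E_0W_i^2=B/100$. There are three contributions.

- The event $W_i>B$ contributes at most $V/B=0.01$.
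- The event that $\hat\imath=i$ and $W_i\le B$ contributes at most $B/K\le0.01$.
- At most $N/m$ groups are overused. By pairwise independence, the average of the $W_i$ over a group has mean one and variance at most $V/d$. Overuse thus contributes at most $N/(nm)+\sqrt{V/d}\le N/(nm)+0.01$.

Combining these with (5) and (6),

$$\frac34\le0.03+\frac N{nm}+\sqrt{\gamma^2N\omega/2}.$$

If the conclusion failed, the right side would be below $0.03+0.25+0.36<3/4$, a contradiction. □

### A.3. Proof of Theorem 1

All inequalities below are for sufficiently large $n$. In particular, $\log K\le n\le2\log K$.

**Lower bound.** First take $Q$ uniform on $\{\pm1\}^d$ and $m=\lfloor\gamma^{-2}\log n\rfloor$. Then $B\le100n\le d/100$. Sparse probes have at most $3qK$ arms, so $\omega\le3qB\le300n^{-3}$. Lemma 8 gives

$$N_k\ge N_K\ge nm/4=\Omega(n\varepsilon^{-2}\log n).\tag{7}$$

Now suppose that $(k,\gamma)$ is relevant. Take $Q=Q_k$, and take $m$ and $r$ as in Section 3.1. Then $B\le100\sqrt\rho\le d/100$. Whichever table is drawn, $(\overline W/B,r)$ is one of the tests. Hence every sparse probe $p$ satisfies

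$$\overline W(p)\le2q\,\overline W([K])+B(r+h).$$

Since $K/\rho=k/\gamma^2\ge1$ and $\log\rho\le n$,

$$r+h\le\big(\tfrac32n^3+n^5\big)K/\rho\le2n^5K/\rho.$$

Using $\mathbb E\overline W_i\le1$ and $\rho\ge n^{20}$, we obtain

$$\omega\le2q+200n^5/\sqrt\rho\le3q.$$

Thus $1/(\gamma^2\omega)\ge n^4/(3\gamma^2)\ge nm$, and Lemma 8 gives $N_k=\Omega(n\varepsilon^{-2}\log\rho)$.

If $(k,\gamma)$ is not relevant, then $\log(n+\rho)\le21\log n$, and (7) applies. In both cases, $N_k=\Omega(n\varepsilon^{-2}\log(n+\rho))$. Since $\rho\ge\varepsilon^2K/k$, combining this with Lemma 4 proves the lower bound in (3).

**Random sets are thin.** There are at most $Kn$ relevant pairs. For each of them, $Q_k$ has at most $d^{k+1}\le2^{2nk}$ outcomes, so there are at most $2^{2n^2mk}$ tables. Therefore

$$\sum_{\text{tests }(u,r)}2^{-r}\le(Kn+1)2^{-n^2}\le\frac1{10K}.\tag{8}$$

Let $T$ be a random set whose membership events are $r$-wise independent, each with probability at most $q$. We claim that $T$ fails a test $(u,r)$ with probability at most $2^{-r}$. The argument is that of Schmidt et al. (1995).

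We may assume $u\neq0$. Put $z_i=u_i\mathbb I\{i\in T\}$. Let $\Pi$ be the sum of $z_{i_1}\cdots z_{i_r}$ over all ordered tuples of distinct indices. Then $\mathbb E\Pi\le(q\,u([K]))^r$. Summing out one index at a time, and using $z_i\le1$, gives

$$\Pi\ge\max\{0,u(T)-r\}^r.$$

So failure implies $\Pi>(2q\,u([K]))^r$, and the claim follows from Markov's inequality.

**Upper bound.** If $\delta<1/K$, use each group $\lceil2\varepsilon^{-2}\log(2K/\delta)\rceil$ times and return the empirically best arm. This is correct by Hoeffding's inequality and a union bound, and it costs $O(n\varepsilon^{-2}\log(1/\delta))$.

If $\delta\ge1/K$, run Algorithm 1 on $[K]$, with $\mathcal T$ the family of thin sets and

$$t=\lceil8\varepsilon^{-2}\log(1/q')\rceil,\qquad q'=\frac{q\delta k}{10K}.$$

The set $U$ of Lemma 7 has $k$-wise independent membership events, each with probability at most $q'$. By Markov's inequality, $\Pr(|U|>k)\le\delta/10$. When $|U|\le k$, the set $U$ passes every test with $r\ge k$. By the claim and (8), it fails some test with $r<k$ with probability at most $\delta/10$. Hence $\Pr(U\notin\mathcal T)\le\delta/5$.

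The claim and (8) also give $\Pr(R\notin\mathcal T)\le\delta/10$. Finally, $q'\le\delta/10$ and $e^{-qh}=e^{-n}\le\delta/10$. By Lemma 7, $A_1\cup A_2$ contains an $\varepsilon/2$-optimal arm with probability at least $1-\delta/2$.

Use each nonempty set among $A_1,A_2$ as a probe $\lceil8\varepsilon^{-2}\log(4K/\delta)\rceil$ times, and estimate each remaining arm from one of them. With probability at least $1-\delta/2$, all these estimates are accurate to $\varepsilon/4$. When both events hold, the arm with the highest estimate is $\varepsilon$-optimal.

The total cost is $nt+O(\varepsilon^{-2}\log(K/\delta))$, which gives the upper bound in (3).

**Deduction of (4).** If $\varepsilon\ge(\log K)^{-1/2}$, then $n\varepsilon^2\ge1$, and so $n+\varepsilon^2K/k\ge\sqrt{K/k}$. If $\delta\le1/\log K$, then $n\le2/\delta$, and so $n+K/k\le3K/(k\delta)$. Both sides of (3) then have the order stated in (4). □

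### A.4. Proof of Theorem 2

All inequalities below are for sufficiently large $s$. Recall that $\mathcal C=n$ and $\log\log K=\Theta(\log s)$.

**The joint distribution.** Let $f$ be a random polynomial on $F^s$ of total degree at most $k$. Let $(\sigma_\alpha)_{\alpha\in F}$ be independent uniform signs, independent of $f$. Let $Q$ be the law of

$$\xi_{(\alpha,x)}=\sigma_\alpha(-1)^{\operatorname{Tr}f(x)}.$$

These signs are uniform and $(k+1)$-wise independent.

We claim that the signs on a line, together with the sign at any one further point, are also independent. A line has one point $(\alpha,x_\alpha)$ for each $\alpha$. Because of the $\sigma_\alpha$, its sign vector is uniform and independent of $f$. At a further point $(\alpha,x)$, the sign equals

$$\xi_{(\alpha,x_\alpha)}(-1)^{\operatorname{Tr}(f(x)+f(x_\alpha))}.$$

The last factor is uniform and depends only on $f$, which proves the claim.

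Take independent copies of $Q$ on the groups, and tilt this distribution at $i$. The result is a $k$-wise independent distribution on all $K$ signs. By the claim, its projections are exactly those of environment $i$ in Section A.2. These environments therefore belong to $\mathcal D_k^{\rm joint}$.

**Lower bound for dependent noise.** Let $m=\lfloor(\log s)/(4\gamma^2)\rfloor$, so that $B\le100s^{1/4}\le d/100$. Consider the table of one group, generated by $(\sigma_\tau,f_\tau)_{\tau\le m}$. For a fixed list $g=(g_1,\dots,g_m)$ of univariate polynomials of degree at most $k$, define

$$W^g_\alpha=\prod_{\tau=1}^m\big(1+\gamma\sigma_{\tau,\alpha}(-1)^{\operatorname{Tr}g_\tau(\alpha)}\big),\qquad\alpha\in F.$$

For fixed $g$, these $s$ variables are independent and have mean one.

The restriction of $f_\tau$ to a line is a univariate polynomial of degree at most $k$. So the weights along any line equal $W^g$ for one of the $s^{(k+1)m}$ lists $g$. Applying Lemma 6 to the truncated variables gives

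$$\mathbb E\max_{\text{lines }L}\overline W(L)\le2s+B(k+1)m\log s\le3s.$$

The last step uses $\gamma^{-2}\le(3s\log s)^{1/2}$ and $k\le(3s\log s)^{1/8}$, which make the second term $O(s^{7/8}\log^3s)$.

Summing over the groups, $\omega\le3ns/K=3/M$. Thus $1/(\gamma^2\omega)\ge nm$, and Lemma 8 gives $N_k^{\rm joint}=\Omega(n\varepsilon^{-2}\log s)$.

**Lower bound for independent noise.** Take $Q$ uniform and $m=\lfloor(\log\log s)/(2\gamma^2)\rfloor$. Then $B\le100\sqrt{\log s}$ and $\omega\le nsB/K=B/M$. Again $1/(\gamma^2\omega)\ge nm$, so $N_K=\Omega(n\varepsilon^{-2}\log\log s)$.

**Covering a random set by lines.** Set $q=(\log s)^{-3}$ and $h=\lceil200M/\log^2s\rceil$. Let $\mathcal T$ consist of the subsets of a group that can be covered by $h$ lines. We show that a random $q$-subset $R$ of the group satisfies

$$\Pr(R\notin\mathcal T)\le0.01.\tag{9}$$

Select each line contained in $R$ independently with probability $\theta=\log s/(q^{s-1}M)$. This is at most one, because $q^{s-1}M=s(qs)^{s-1}\ge s$. There are $M^2$ lines, so the expected number selected is $M^2q^s\theta=qM\log s$.

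Each point lies on $M$ lines, which are otherwise disjoint. Given that a point is in $R$, it is therefore left uncovered with probability $(1-\theta q^{s-1})^M\le1/s$. Adding one line for each uncovered point of $R$ costs at most $qM$ further lines in expectation.

The expected total is at most $2M/\log^2s$, and Markov's inequality gives (9).

**Upper bounds.** Run Algorithm 1 in each group, with these $\mathcal T$, $q$ and $h$. The choice of $t$ depends on the class.

- For independent noise, take $t=\lceil8\varepsilon^{-2}\log(1/q)\rceil$. The set $U$ can be coupled to lie inside a random $q$-subset, so (9) gives $\Pr(U\notin\mathcal T)\le0.01$.
- For an arbitrary joint distribution, take $t=\lceil16\varepsilon^{-2}\log s\rceil$. Then $\mathbb E|U|\le M/s$, so $\Pr(U\notin\mathcal T)\le\Pr(|U|>h)\le0.01$.

By Lemma 7, the outputs for the group containing a best arm include an $\varepsilon/2$-optimal arm with probability at least $0.96$.

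In each group, split $A_1\cup A_2$ into at most $3h$ subsets of lines, and apply Lemma 5 with accuracy $\varepsilon/4$. One sparse probe reads a chosen line in every group, so the $n$ runs proceed in parallel. With a single joint distribution, the lines chosen in other groups do not affect the law of a run. This stage costs $O(\varepsilon^{-2}h\log s)=O(n/\varepsilon^2)$.

The $n$ winners lie in one sparse probe. Using it $O(\varepsilon^{-2}\log n)$ times finds an arm that is $\varepsilon/4$-optimal among them, with probability at least $0.99$.

The returned arm is $\varepsilon$-optimal with probability at least $0.94$. The total cost is $nt+O(n/\varepsilon^2)$, which gives both upper bounds. □

### A.5. Proof of Theorem 3

Put $\Lambda=\log(16K|\mathcal P|)\ge\log32$. Let $\pi$ range over the nonempty subsets of probes, and define

$$\Gamma=\min\Big\{\sum_\pi x_\pi\log(e|\pi|):\ x\ge0,\ \sum_{\pi\ni i}x_\pi\ge1\text{ for all }i\Big\}\ge1.$$

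We show that $N_1=O(\Gamma/\varepsilon^2)$ and $N_K=\Omega(\Gamma/(\varepsilon^2\log\Lambda))$.

**Upper bound.** Given an optimal $x$, select each $\pi$ independently with probability $\min\{1,3x_\pi\}$. A fixed best arm is missed with probability at most $e^{-3}<0.05$. The sum of $\log(e|\pi|)$ over the selected sets exceeds $60\Gamma$ with probability at most $0.05$.

Make the selected sets disjoint and apply Lemma 5. With probability at least $0.89$, this returns an $\varepsilon$-optimal arm within $O(\Gamma/\varepsilon^2)$ rounds.

**Lower bound.** By linear programming duality, there is $y\ge0$ with $y([K])=\Gamma$ and $y(\pi)\le\log(e|\pi|)$ for all $\pi$. In particular $y_i\le1$. We ignore arms with $y_i=0$, and put $\ell_i=\log(e/y_i)\ge1$.

For a probe $p$ and $a\ge1$, let $Y_p(a)=y(\{i\in p:\ell_i\le a\})$. This set has at most $Y_p(a)e^{a-1}$ elements. If it is nonempty, then $Y_p(a)\le a+\log Y_p(a)$, and hence $Y_p(a)\le2a$. Also $Y_p(a)\le\log(eK)\le\Lambda$. It follows that

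$$\sum_{i\in p}\frac{y_i}{\ell_i}=\int_1^\infty\frac{Y_p(a)}{a^2}\,da\le2\log\Lambda+1\le3\log\Lambda.\tag{10}$$

Call arm $i$ *light* if $\ell_i>14\log\Lambda$, and let $Y$ be the total $y$-weight of the light arms. Every probe contains weight at most $28\log\Lambda$ from arms that are not light. So if $Y<\Gamma/2$, weak duality gives $\mathcal C\ge\Gamma/(56\log\Lambda)$, and Lemma 4 finishes the proof.

Assume now that $Y\ge\Gamma/2$. Consider an algorithm that uses $N$ rounds and is correct on $\mathcal D_K$ with probability at least $3/4$. Let $P_0$, $P_i$ and $T_i$ be as in Lemma 4.

For each light arm $i$, draw its first $m_i=\lceil\ell_i/(4\gamma^2)\rceil$ signs in advance. Let $W_i$ be the likelihood ratio for tilting these signs. Put $B_i=e^{\ell_i/2}$ and $\overline W_i=W_i\mathbb I\{W_i\le B_i\}$. Then

$$\mathbb E_0[W_i-\overline W_i]\le\frac{(1+\gamma^2)^{m_i}}{B_i}\le e^{1/16-\ell_i/4}\le0.05,\qquad y_iB_i=e^{1-\ell_i/2}\le\frac1{100\Lambda}.$$

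The law with density $W_i$ relative to $P_0$ agrees with $P_i$ on the event $T_i\le m_i$. Therefore

$$\frac34\le\mathbb E_0\big[W_i\,\mathbb I\{\hat\imath=i\text{ or }T_i>m_i\}\big]\le0.05+B_iP_0(\hat\imath=i)+\frac{\mathbb E_0[\overline W_iT_i]}{m_i}.$$

Multiplying by $y_i$ and summing over the light arms gives

$$0.7\,Y\le0.01+4\gamma^2N\ \mathbb E_0\max_{p\in\mathcal P}\sum_{\text{light }i\in p}\frac{y_i\overline W_i}{\ell_i}.$$

Under $P_0$, the summands are independent and bounded by $1/(100\Lambda)$. By (10) and Lemma 6, the expected maximum is at most $7\log\Lambda$. Since $Y\ge\Gamma/2\ge1/2$, we conclude that $N=\Omega(\Gamma/(\varepsilon^2\log\Lambda))$. □
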